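# Data Amplification for Non-Additive Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $n$ samples from an arbitrary distribution suffice to predict how a broad class of statistics behaves on a sample of size of order $n\log n$. For averages with polynomially small overlap whose terms are determined by $m$ adaptively chosen counts, a single resampling scheme amplifies the data by a factor of order $(\log n)/m$, and no estimator does better. We use the scheme to extrapolate the learning curve of nearest neighbor classifiers, and to test unions of $k$ intervals from $O(k/\log k)$ samples, which matches the known lower bound.

## 1 Introduction

This paper concerns *data amplification*: given $n$ samples from an unknown distribution, predict the value that a statistic would take on $N>n$ samples. The oldest instance is the number of distinct species, studied by Good and Toulmin [10], which can be predicted for $N$ up to order $n\log n$ and no further [19, 22]. Hao, Orlitsky, Suresh and Wu [12] obtained an amplification factor of $\sqrt{\log n}$ for a large class of additive properties. Hao and Orlitsky [11] raised it to $\log n$.

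These results are for sums over a discrete alphabet, in which each term depends on the count of one fixed symbol. Few statistics in machine learning have this form. The error of a nearest neighbor rule, for instance, depends on counts in overlapping regions that are themselves selected by the sample. To our knowledge, it has been open whether the logarithmic gain extends to statistics of this kind.

We answer the question with a scheme that uses the statistic as a black box. At each of several levels, we take a subsample, inflate it to size about $N$ by repeating its points, and evaluate the statistic. Each level is badly biased, because its sample is full of duplicates. We then combine the levels with explicit signed weights.

First, we bound the error of the scheme for averages of *$m$-local* statistics, which are determined by the counts in $m$ disjoint, adaptively chosen sets. If no point influences more than a fraction $\rho$ of the terms, the error is $O(36^m\rho^{\,n/(84N)})$ for every distribution. The data are therefore amplified by a factor of order $\log(1/\rho)/m$.

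Second, we prove that this factor is optimal, in its dependence on both $\rho$ and $m$, among all estimators.

Third, we give applications to learning. The expected error of the $k$-nearest neighbor rule on $N=o(n\log n)$ examples can be predicted from $n$ examples, for every distribution in a fixed dimension. Unions of $k$ intervals can be tested, in the distribution-free sample-based model of Goldreich, Goldwasser and Ron [9], from $O(k/\log k)$ examples. Blais, Ferreira Pinto and Harms [3] proved that $\Omega(k/\log k)$ examples are needed, while the best upper bound we know of was the $O(k)$ obtained by learning (see also [7]). Our result closes this gap, and it extends to estimating the smallest error of the class when the labels are noisy.

The upper bounds rest on one inequality. When points are repeated a *geometric* number of times, the probability of each count extends to complex values of the repetition parameter, where it is dominated by a true probability. Domination survives adaptive choices of sets. It follows that the bias of the combined estimate is bounded by a product with one contracting factor per level.

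The remainder of Section 1 defines the statistics and the scheme and discusses related methods. Section 2 contains the upper and lower bounds, Section 3 the applications, and Section 4 some closing remarks.

### 1.1 Local statistics

A *sample* $S$ is a finite multiset in a standard Borel space $\mathcal Z$. We write $S(A)$ for the number of its points in $A$, counted with multiplicity. An *$m$-cell* is a set of samples of the form
$$\{S:\ S(A_1)=j_1,\dots,S(A_m)=j_m\},$$
where $A_1,\dots,A_m$ are disjoint measurable sets, possibly empty.

A statistic $T$ with values in $[0,1]$ is *elementary $m$-local* if the set of all samples can be partitioned into countably many $m$-cells, on each of which $T$ is constant. It is *$m$-local* if it is a pointwise limit of such statistics.

The sets $A_i$ may differ from cell to cell, and the counts may be arbitrarily large. For example, the output of an algorithm that makes $r$ adaptive counting queries is $2^r$-local. It is $r$-local if any two of the queried sets are nested or disjoint.

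We consider averages
$$T(S)=\int T_\omega(S)\,\pi(d\omega)$$
with respect to a probability measure $\pi$. The average has *overlap* at most $\rho$ if each $T_\omega(S)$ depends only on the restriction of $S$ to a set $B_\omega$, and $\pi\{\omega:z\in B_\omega\}\le\rho$ for every $z$. All such families are assumed to be jointly measurable.

### 1.2 The amplification scheme

Let $Z_1,Z_2,\dots$ be independent draws from an unknown distribution $\mu$. We observe the first $n$. Fix a real number $N\ge n$.

For $0<t\le N$, put $q=1-t/N$ and define the *inflated sample* $S_t$ as follows. Take the first $\mathrm{Poisson}(t)$ draws, and give each an independent multiplicity, equal to $g\ge1$ with probability $(1-q)q^{g-1}$. The expected size of $S_t$ is always $N$, and $S_N$ is an ordinary sample of Poisson size. Our target is
$$\theta=\mathbb E\,T(S_N).$$

Choose a number of levels $\ell$. For $j=1,\dots,\ell$, set
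$$x_j=\frac{6N}{n}\Big(1+\frac j\ell\Big),\qquad t_j=\frac{3N}{x_j+2},$$
so that $n/5\le t_j\le n/2$. Define the weights
$$w_j=\Big(\frac{t_j}{N}\Big)^{2m}\frac{4x_j}{x_j^2-1}\ \prod_{i=1}^{\ell}\frac{x_i-1}{x_i+1}\ \prod_{i\ne j}\frac{x_i+x_j}{x_i-x_j}.\tag{1}$$
The estimate $\hat\theta$ is the point of $[0,1]$ nearest to
$$\sum_{j=1}^{\ell}w_j\hat F_j,\qquad\text{where }\hat F_j=T(S_{t_j}).$$
If some level calls for more than $n$ draws, we set $\hat\theta=0$. More generally, $\hat F_j$ may be any unbiased estimate of $\mathbb E\,T(S_{t_j})$ computed from $S_{t_j}$ and auxiliary data.

### 1.3 Other extrapolation methods

The estimators of [11, 12, 19] approximate a function of one probability and sum over the alphabet. Polyanskiy and Wu [20] study the species problem through the size of analytic functions on a disc, and complex analysis plays a similar role here. Kong and Valiant [14] estimate the performance of the best linear predictor from too few samples to learn it, under assumptions on the covariates.

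The sample amplification of [1] asks for a larger sample that no test can distinguish from a true one, and this permits only a small gain on large alphabets. We ask only for expectations of local statistics, and we allow negative weights.

The parts of our scheme have classical relatives. Conditionally on the number of draws and on its size, an inflated sample is Lo's finite population Bayesian bootstrap [16]. Adding noise and extrapolating back is the principle of SIMEX [5]. Combining several subsample sizes is a generalized jackknife. Jiao and Han [13] show that a jackknife of fixed order with bounded weights does not improve the order of the bias for entropy; our order grows like $\log n$.

### 1.4 Notation

Logarithms are natural. The letters $C,c$ denote positive constants, absolute unless they carry subscripts naming parameters.

We use three facts about a Poisson process $\eta$ with finite intensity measure $\xi$ [15, Chapters 4 and 18]. Write $D_zg(\eta)=g(\eta+\delta_z)-g(\eta)$. The Mecke formula states that, for $g\ge0$,
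$$\mathbb E\sum_{z\in\eta}g(z,\eta-\delta_z)=\int\mathbb E\,g(z,\eta)\,\xi(dz).$$
For square-integrable $g(\eta)$, the Poincaré inequality states that $\operatorname{Var}g(\eta)\le\int\mathbb E(D_zg)^2\,\xi(dz)$. There is also the exact formula
$$\operatorname{Var}g(\eta)=\sum_{r\ge1}\frac1{r!}\int\big(\mathbb E\,D_{z_1}\cdots D_{z_r}g\big)^2\,d\xi^r.\tag{2}$$

## 2 Analysis of the scheme: accuracy and optimality

One might expect extrapolation to require levels $t_j$ that approach $N$. Ours all stay below $n/2$. We will see that each level nonetheless multiplies the bound on the bias by at most $e^{-n/(6N)}$, while multiplying the bound on the noise by a constant. When the noise is polynomially small, we can afford logarithmically many levels.

### 2.1 Domination of the count probabilities

For $\lambda\ge0$ and complex $q,s$ in the open unit disc, define $p_q(j;\lambda)$ by
$$\sum_{j\ge0}p_q(j;\lambda)s^j=\Gamma(q,s):=\exp\Big(-\lambda\,\frac{(1-q)(1-s)}{1-qs}\Big).$$
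When $q=1-t/N$ and $\lambda=N\mu(A)$, this is the generating function of the compound Poisson variable $S_t(A)$. The counts of $S_t$ in disjoint sets are independent.

**Proposition 2.1.** *For all $\lambda\ge0$, $j\ge0$ and $|q|<1$,*
$$|p_q(j;\lambda)|\le\Big(\frac{|1-q|}{1-|q|}\Big)^2p_{|q|}(j;\lambda).$$

*Proof.* We first show that $\Gamma(q,s)/(1-qs)$ has nonnegative Taylor coefficients in $(q,s)$. This is a form of the bilinear generating function of the Charlier polynomials [18], and we include a derivation.

Write $\Psi(u,v)=\exp(\sqrt\lambda(u-v)+uv)=\sum a_{jr}u^jv^r$. Let $\zeta,\zeta'$ be independent, with density $\pi^{-1}e^{-|\zeta|^2}$ on $\mathbb C$. For real $q,s\in[0,1)$, orthogonality of monomials gives
$$\mathbb E\,|\Psi(\sqrt s\,\zeta,\sqrt q\,\zeta')|^2=\sum_{j,r}j!\,r!\,a_{jr}^2\,s^jq^r.$$
We have $\mathbb E|e^{b\zeta'}|^2=e^{|b|^2}$ for complex $b$. For real $\beta$ and $\alpha<1$, we also have
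$$\mathbb E\,e^{\alpha|\zeta|^2+2\beta\operatorname{Re}\zeta}=(1-\alpha)^{-1}e^{\beta^2/(1-\alpha)}.$$
Integrating over $\zeta'$ and then over $\zeta$, the same expectation is therefore
$$\mathbb E\exp\Big(2\sqrt{\lambda s}\operatorname{Re}\zeta+q\,|\sqrt s\,\zeta-\sqrt\lambda|^2\Big)=\frac{e^{q\lambda}}{1-qs}\exp\Big(\frac{\lambda s(1-q)^2}{1-qs}\Big)=\frac{e^\lambda\,\Gamma(q,s)}{1-qs}.$$
This proves the claim. It follows that $\Gamma/(1-qs)^2$ also has nonnegative coefficients.

Now $\partial_s\Gamma=\lambda(1-q)^2\,\Gamma/(1-qs)^2$. Hence for $j\ge1$, the function $p_q(j;\lambda)/(1-q)^2$ is a power series in $q$ with nonnegative coefficients. Its modulus is at most its value at $|q|$, which is the stated bound. For $j=0$, we use $|e^{-\lambda(1-q)}|\le e^{-\lambda(1-|q|)}$ and $|1-q|\ge1-|q|$. ∎

**Corollary 2.2.** *If $T$ is elementary $m$-local, then $F(q)=\mathbb E\,T(S_{N(1-q)})$ extends analytically from $[0,1)$ to the unit disc, and*
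$$|F(q)|\le\Big(\frac{|1-q|}{1-|q|}\Big)^{2m}.$$

*Proof.* Index the cells by $\gamma$, with sets $A_{\gamma i}$, counts $j_{\gamma i}$ and values $T_\gamma$. For real $q\in[0,1)$,
$$F(q)=\sum_\gamma T_\gamma\prod_{i=1}^mp_q\big(j_{\gamma i};N\mu(A_{\gamma i})\big).$$
For complex $q$, Proposition 2.1 bounds each term by $(|1-q|/(1-|q|))^{2m}$ times the probability that $S_{N(1-|q|)}$ lies in the cell $\gamma$. These probabilities sum to one. The series thus converges absolutely and satisfies the bound. Its partial sums are analytic and locally uniformly bounded, so the limit is analytic. ∎

### 2.2 Factorization of the bias

The weights (1) come from rational interpolation, whose remainder contains a Blaschke product [23]. This gives one factor for each level.

**Proposition 2.3.** *If $T$ is an average of $m$-local statistics, then for every $\mu$,*
$$\Big|\theta-\sum_{j=1}^\ell w_j\,\mathbb E\,T(S_{t_j})\Big|\le36^m\prod_{j=1}^\ell\frac{x_j-1}{x_j+1}\le36^me^{-\ell n/(6N)}.$$

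*Proof.* The inequality is preserved by bounded pointwise limits and by averages, so we may assume that $T$ is elementary. For $\operatorname{Re}x>-1/2$, put
$$q=1-\frac3{x+2},\qquad G(x)=(1-q)^{2m}F(q).$$
A direct calculation gives $(1-|q|^2)/|1-q|^2=(2\operatorname{Re}x+1)/3$. Thus $|q|<1$ and $G$ is analytic. For $\operatorname{Re}x\ge0$, Corollary 2.2 yields
$$|G(x)|\le\Big(\frac{2|1-q|^2}{1-|q|^2}\Big)^{2m}\le36^m.$$
Moreover, $G(1)=\theta$ and $G(x_j)=(t_j/N)^{2m}\,\mathbb E\,T(S_{t_j})$.

Let $\Pi(x)=\prod_j(x_j-x)/(x_j+x)$, which has modulus one on the imaginary axis. The function $2G(x)/((x^2-1)\Pi(x))$ is $O(|x|^{-2})$ at infinity in the right half-plane, and its only possible poles there are $1,x_1,\dots,x_\ell$. By the residue theorem,
$$G(1)+\sum_j\frac{2\,\Pi(1)\,G(x_j)}{(x_j^2-1)\,\Pi'(x_j)}=\frac{\Pi(1)}\pi\int_{\mathbb R}\frac{G(iv)}{\Pi(iv)}\,\frac{dv}{1+v^2}.$$
Since
$$\Pi'(x_j)=-\frac1{2x_j}\prod_{i\ne j}\frac{x_i-x_j}{x_i+x_j},$$
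the left side is $\theta-\sum_jw_j\,\mathbb E\,T(S_{t_j})$. The right side has modulus at most $36^m\Pi(1)$. Finally, $(x_j-1)/(x_j+1)\le e^{-2/x_j}$ and $x_j\le12N/n$. ∎

### 2.3 Stability of the scheme

We now account for the random errors in the $\hat F_j$.

**Proposition 2.4.** *Let $T$ be an average of $m$-local statistics, let $1/n\le\sigma<1$, and take $\ell=\lceil\frac17\log(1/\sigma)\rceil$. If every $\hat F_j$ has variance at most $\sigma^2$, then*
$$\mathbb E|\hat\theta-\theta|\le C\,36^m\,\sigma^{\,n/(42N)}.$$

Small overlap supplies the variance bound, and this gives our main upper bound.

**Corollary 2.5.** *Let $T$ be an average of $m$-local statistics with overlap at most $\rho$, where $1/n\le\rho<1$. Run the scheme with $\sigma=\sqrt\rho$. Then for every $N\ge n$ and every distribution $\mu$,*
$$\mathbb E|\hat\theta-\theta|\le C\,36^m\,\rho^{\,n/(84N)}.$$

*Proof of Proposition 2.4.* As $x_j\ge6$, each of the factors in (1) before the last product is at most one. Therefore
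$$\sum_j|w_j|\le\sum_j\prod_{i\ne j}\frac{2\ell+i+j}{|i-j|}\le\sum_j\frac{(4\ell)^{\ell-1}}{(j-1)!\,(\ell-j)!}=\frac{8^{\ell-1}\ell^\ell}{\ell!}\le22^\ell.$$
By the Chernoff bound, a given level calls for more than $n$ draws with probability at most $e^{-n/6}$. Projection onto $[0,1]$ does not increase the error. Proposition 2.3 and the triangle inequality give
$$\mathbb E|\hat\theta-\theta|\le36^me^{-\ell n/(6N)}+22^\ell\sigma+\ell e^{-n/6}.$$
The first term is at most $36^m\sigma^{n/(42N)}$. The second is at most $22\sqrt\sigma$, because $\log22<7/2$. The third is at most $C\sqrt\sigma$, because $\sigma\ge1/n$. ∎

*Proof of Corollary 2.5.* The draws in $S_t$, marked with their multiplicities, form a Poisson process on $\mathcal Z\times\mathbb N$. The difference $D_{z_1}\cdots D_{z_r}T_\omega$ vanishes unless the location of $z_1$ lies in $B_\omega$. By Cauchy–Schwarz,
$$\big(\mathbb E\,D_{z_1}\cdots D_{z_r}T\big)^2\le\rho\int\big(\mathbb E\,D_{z_1}\cdots D_{z_r}T_\omega\big)^2\,\pi(d\omega).$$
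Summing as in (2), we obtain
$$\operatorname{Var}T(S_t)\le\rho\int\operatorname{Var}T_\omega(S_t)\,\pi(d\omega)\le\rho.\tag{3}$$
Now apply Proposition 2.4. ∎

### 2.4 Optimality of the amplification factor

Corollary 2.5 gives error below $1/10$ whenever $n\le N\le c\,n\log(1/\rho)/m$. The next result shows that this range is sharp up to a constant factor.

**Proposition 2.6.** *There are constants $C,n_0$ with the following property. Let $n\ge n_0$, $m\ge1$, $n^{-1/2}\le\rho\le1/2$, and*
$$N\ge Cn\Big(1+\frac{\log(1/\rho)}m\Big).$$
*Then there is an average of $m$-local statistics on a finite set, with overlap at most $\rho$, for which every estimator based on $n$ draws satisfies $\sup_\mu\mathbb E|\hat\theta-\theta|\ge1/10$.*

*Proof.* We hide each of $m$ bits by matching moments, as in [24]. We then share one secret bit among them with a linear code, as in [17].

*Parameters.* Let $M=\lceil1/\rho\rceil$ and $H=\lceil\log_2(10M)\rceil$. Decreasing $m$ shrinks the class of statistics, so we may replace $m$ by $\min(m,H)$. Put
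$$r=40\lceil H/m\rceil,\qquad\kappa=14400\,n/N,\qquad\Lambda=\frac N{2Mm}.$$
For $C$ large, the hypothesis gives $8e\kappa r\le1$. For $n$ large, $Mmr\le80MH\le n$. Together these imply $\sqrt\Lambda\ge60r$.

The symbols are triples $(g,i,\pm)$ with $g\le M$ and $i\le m$. Given integers $J_{gi}\in\{0,\dots,r\}$, assign them the probabilities
$$\mu(g,i,\pm)=\big(\Lambda\pm60\sqrt\Lambda\,J_{gi}\big)/N.$$
These are nonnegative and sum to one.

*The code.* We need distributions $\nu_0,\nu_1$ on $\mathbb F_2^m$ with two properties:

- their supports are at Hamming distance greater than $m/20$;
- their Fourier coefficients $\hat\nu_b(\alpha)=\mathbb E_{\nu_b}(-1)^{\alpha\cdot x}$ agree whenever the weight $|\alpha|$ is at most $m/20$.

For $m<20$, two distinct point masses suffice. For $m\ge20$, choose an $m\times\lfloor m/2\rfloor$ binary matrix $K$ and a vector $v\in\mathbb F_2^m$ uniformly at random. Let $\nu_b$ be the law of $Ku+bv$ for uniform $u$.

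There are at most $2^{0.29m}$ vectors of weight at most $m/20$. The properties hold unless some nonzero one satisfies $\alpha^{\mathsf T}K=0$, or some $Ku+v$ is among them. By a union bound, this has probability at most $3\cdot2^{-0.21m}<1$. So a suitable choice exists.

Under hypothesis $b\in\{0,1\}$, draw $x_g\sim\nu_b$ independently for each $g$. Then draw the $J_{gi}$ independently from $\mathrm{Binomial}(r,1/2)$, conditioned to have parity $x_{gi}$.

*The statistic.* In $S_N$, the count of $(g,i,+)$ is Poisson with mean $\Lambda+60\sqrt\Lambda J_{gi}\le2\Lambda$. By Chebyshev's inequality, rounding recovers $J_{gi}$ from this count with probability at least $1-1/450$. By Markov's inequality, at most $m/40$ of the $m$ parities in group $g$ are recovered wrongly, with probability at least $9/10$.

Let $T_g$ indicate that the recovered parity vector is closer to the support of $\nu_1$ than to that of $\nu_0$. Let $T=M^{-1}\sum_gT_g$. Each $T_g$ is $m$-local, and the overlap is $1/M\le\rho$. Every $\mu$ arising under hypothesis $b$ satisfies $|\theta-b|\le1/10$.

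*Indistinguishability.* Consider first a sample of size $\mathrm{Poisson}(2n)$. Let $L_J$ be the likelihood ratio of the two counts at $(g,i,\pm)$ under $J_{gi}=J$, relative to $J_{gi}=0$. Under the latter law, $\mathbb E\,L_JL_{J'}=e^{\kappa JJ'}$.

Let $P_0,P_1$ be the laws of the two counts given even and odd parity. Put $\bar P=(P_0+P_1)/2$ and $\Delta=(P_0-P_1)/2$. By Cauchy–Schwarz,
$$\|\Delta\|_1^2\le\sum_{a\ge0}\frac{\kappa^a}{a!}\Big(2^{-r}\sum_{J=0}^r(-1)^J\binom rJJ^a\Big)^2\le\sum_{a\ge r}\frac{(\kappa r^2)^a}{a!}\le\sum_{a\ge r}8^{-a}\le4^{-r}.$$
Here we used that the inner sum vanishes for $a<r$.

Under hypothesis $b$, the counts in one group have law $\mathbb E_{\nu_b}\bigotimes_i(\bar P+(-1)^{x_i}\Delta)$. When the product is expanded, the terms with at most $m/20$ factors $\Delta$ are the same under both hypotheses. The total variation distance for one group is thus at most
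$$\sum_{|\alpha|>m/20}2^{-r|\alpha|}\le2^{m-rm/20}\le2^{-rm/40}\le\frac1{10M}.$$

The groups are independent, so the distance for the whole Poisson sample is at most $1/10$. Its size is independent of $\mu$, and is at least $n$ with probability at least $1/2$. Hence the distance for $n$ draws is at most $1/5$.

It follows that the test $\hat\theta>1/2$ errs with probability at least $2/5$ under one of the hypotheses. When it errs, $|\hat\theta-\theta|\ge2/5$. The worst-case expected error is therefore at least $4/25$. ∎

## 3 Amplification and learning

In this section the data are labeled examples $(X,Y)\in\mathbb R^d\times\{0,1\}$. We attach to each an independent uniform variable $U\in[0,1]$ for breaking ties, and let $\mu$ be the law of $(X,U,Y)$.

Our statistics will order points lexicographically by a key whose last coordinate is the label. Rounding the real coordinates down to multiples of $2^{-p}$ leaves countably many keys. It does not change the order on a given finite sample once $p$ is large. In proving locality, we may therefore assume that there are countably many keys.

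### 3.1 Example: the learning curve of nearest neighbors

Let $\mathcal E_{N,k}$ be the expected error of the Euclidean $k$-nearest neighbor classifier trained on exactly $N$ examples. Distance ties are broken uniformly at random, and voting ties in favor of $0$.

**Proposition 3.1.** *Let $0<\beta<1$, $k\le n^{1-\beta}$ and $N\ge n$. There is an estimator $\hat\theta$, based on $2n$ examples, such that for every distribution on $\mathbb R^d\times\{0,1\}$,*
$$\mathbb E|\hat\theta-\mathcal E_{N,k}|\le C_{d,\beta}\,n^{-\beta n/(84N)}.$$
*In particular, the error tends to zero when $N=o(n\log n)$.*

*Proof.* We may assume that $n$ is large. For a test point $\omega=(x,u,y)$, give the point $z=(x',u',y')$ the key $(\|x'-x\|,v,y')$, where $v=(u'-u)\bmod1$. Let $T_\omega(S)$ indicate that the majority label of the first $k$ points of $S$, counted with multiplicity, differs from $y$. If $S$ has fewer than $k$ points, the prediction is $0$. Put $T=\int T_\omega\,\mu(d\omega)$.

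*Locality.* Let $\tau$ be the key of the $k$th point. Consider the three sets
$$\{\text{key}<\tau,\ y'=0\},\qquad\{\text{key}<\tau,\ y'=1\},\qquad\{\text{key}=\tau\}.$$
Any sample with the same counts in these sets has the same $\tau$ and the same vote. Samples with fewer than $k$ points are classified by the single count $S(\mathcal Z)$. So $T_\omega$ is $3$-local, for every $k$.

*Overlap.* Define
$$r_\omega(z)=\mu\{\|X-x\|<\|x'-x\|\}+v\,\mu\{\|X-x\|=\|x'-x\|\}.$$
This function is nondecreasing in the key, and is uniform on $[0,1]$ when $z\sim\mu$. Let $a=10(k+4\log n)/n$ and $B_\omega=\{r_\omega\le a\}$.

We bound $\mu\{\omega:z\in B_\omega\}$ by Stone's cone argument [21]. Partition $\mathbb R^d\setminus\{x'\}$ into $C_d$ cones with apex $x'$, in each of which any two directions make an angle less than $\pi/3$. If $x$ and $X$ lie in the same cone $V$ and $\|X-x'\|\le\|x-x'\|$, then $\|X-x\|<\|x'-x\|$. So for $x\in V$,
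$$r_\omega(z)\ge\mu\{X\in V,\ \|X-x'\|\le\|x-x'\|\}.$$
The set of $x\in V$ for which the right side is at most $a$ has mass at most $a$. The test points with $x=x'$ also contribute at most $a$, since for them $r_\omega(z)=v\,\mu\{X=x'\}$ with $v$ uniform. Thus $\mu\{\omega:z\in B_\omega\}\le(C_d+1)a$.

*Variance.* Let $T'_\omega(S)$ be $T_\omega$ applied to the restriction of $S$ to $B_\omega$, and let $T'$ be the corresponding average. We have $T_\omega=T'_\omega$ when $S(B_\omega)\ge k$. For $t\ge n/5$, the number of draws in $B_\omega$ is Poisson with mean at least $2k+8\log n$, so it is less than $k$ with probability at most $1/n$. Hence $\mathbb E(T(S_t)-T'(S_t))^2\le1/n$. Applying (3) to $T'$ gives
$$\operatorname{Var}T(S_t)\le2(C_d+1)a+2/n.$$

Build the $S_{t_j}$ from $n$ of the examples, and let $\hat F_j$ be the mean of $T_\omega(S_{t_j})$ over the other $n$. This is unbiased, and the test sample adds at most $1/n$ to the variance. Proposition 2.4 applies with $m=3$ and $\sigma=C_{d,\beta}n^{-\beta/2}$.

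It remains to compare $\theta$ with $\mathcal E_{N,k}$. The laws $\mathrm{Binomial}(N,a)$ and $\mathrm{Poisson}(Na)$ are within $a$ in total variation [2], and each falls below $k$ with probability at most $1/n$. Restricting both samples to $B_\omega$ gives $|\theta-\mathcal E_{N,k}|\le a+2/n$, which is absorbed in the bound. ∎

The curve cannot be predicted with vanishing error all the way to $N=n\log n$, even for $k=d=1$. To see this, take a distribution $(p_i)$ on the integers and label the integers by independent fair bits. Averaged over the labels, $\mathcal E_{j,1}=\frac12\sum_ip_i(1-p_i)^j$. Summing over $j<N$ would predict the number of species in $N$ draws to within $o(N)$, which is impossible for $N\ge cn\log n$ by the lower bound of [19].

### 3.2 Label patterns on the line

Now let $d=1$, and order points lexicographically by $(X,U,Y)$. Let $y(S)=y_1y_2\cdots$ be the string of labels of the distinct points of $S$, in order. Let $b\ge2$, and let $\phi$ map binary strings of length at most $b$ to $[0,1]$. Define
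$$\Phi(S)=\sum_i\phi(y_i\cdots y_{i+b-1}),$$
where windows are truncated at the end of the string.

**Proposition 3.2.** *If $N\ge n$ and $b\sqrt{5/n}\le\sigma<1$, then $\mathbb E\,\Phi(S_N)/N$ can be estimated from $n$ examples with expected error at most $C\,36^b\sigma^{\,n/(42N)}$.*

*Proof.* Let $T_\omega(S)$ be $\phi$ applied to the label of $\omega$, followed by the labels of the first $b-1$ distinct points of $S$ after $\omega$. This statistic is $b$-local. Indeed, among the points after $\omega$, use one set for each of the first $b-1$ occupied keys, and one set for all unoccupied keys before the last of these. If fewer than $b-1$ keys are occupied, the last set consists of all unoccupied keys.

Put $T=\int T_\omega\,\mu(d\omega)$. Both $T$ and $\Phi$ ignore multiplicities, and the draws are almost surely distinct. The Mecke formula gives $\mathbb E\,\Phi(S_t)=t\,\mathbb E\,T(S_t)$. Adding a point changes $\Phi$ by at most $b$, so by the Poincaré inequality $\hat F_j=\Phi(S_{t_j})/t_j$ has variance at most $5b^2/n$. Apply Proposition 2.4. ∎

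### 3.3 Example: testing unions of intervals

Let $\mathrm{opt}_k$ be the infimum of $\mathbb P(h(X)\ne Y)$ over indicators $h$ of unions of at most $k$ intervals. In distribution-free sample-based testing, $Y=f(X)$ for an unknown measurable $f$, and the law of $X$ is unknown. With probability at least $2/3$, the tester must accept if $f$ is such an indicator, and reject if $\mathrm{opt}_k\ge\varepsilon$.

**Proposition 3.3.** *For $k^{-c}\le\varepsilon\le1/2$, unions of $k$ intervals can be tested from*
$$O\Big(\frac{k\log(1/\varepsilon)}{\varepsilon\log k}\Big)$$
*examples.*

For sufficiently small constant $\varepsilon$, every tester needs $\Omega(k/\log k)$ examples [3]. The sample complexity is therefore $\Theta(k/\log k)$. The dependence on $\varepsilon$ is the same as in the tester of [8] for support size.

*Proof.* Let $R(S)$ be the number of maximal runs of ones in $y(S)$. This is the statistic $\Phi$ with $b=2$, where $\phi(10)=\phi(1)=1$ and $\phi=0$ otherwise. Put $N=28k/\varepsilon$ and $a=\mathbb E\,R(S_N)$. If $f$ is the indicator of a union of at most $k$ intervals, then $a\le k$. We claim that $\mathrm{opt}_k\ge\varepsilon$ implies $a>k(1+\varepsilon/2)$.

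Let $h_S$ be the indicator of the union of the closed intervals spanned by the runs of ones. These $R$ intervals are disjoint. A point $z$ of $S$ that is neither first nor last in its run, of either label, is classified correctly by $h_{S-z}$. At most $4R+2$ points are first or last in a run. By the Mecke formula, the expected error of $h_{S_N}$ is at most $(4a+2)/N$.

Keeping only the $k$ heaviest intervals adds at most $(R-k)_+/k$ to the error. Adding a point changes $R$ by at most one, so $\operatorname{Var}R(S_N)\le N$. Consequently
$$\mathrm{opt}_k\le\frac{4a+2}N+\frac{(a-k)_+}k+\frac{\sqrt N}k.$$
If $a\le k(1+\varepsilon/2)$, the first two terms are at most $\varepsilon/4$ and $\varepsilon/2$. For $c\le1/12$ we have $k\varepsilon^3\ge512$, so the third is less than $\varepsilon/4$. This proves the claim.

Take $n=\lceil C_1N\log(1/\varepsilon)/\log k\rceil$ and $\sigma=k^{-1/4}$, with $C_1\ge1$. If $c\le1/(2C_1)$, then $20\sqrt k\le n\le N$. Proposition 3.2 gives an estimate $\hat\theta$ of $a/N$ with expected error at most $C\varepsilon^{C_1/168}$. This is at most $\varepsilon^2/336$ when $C_1$ is a large constant.

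Accept if $N\hat\theta\le k(1+\varepsilon/4)$. A wrong answer requires an error of at least $\varepsilon^2/112$, which has probability at most $1/3$ by Markov's inequality. ∎

### 3.4 Example: estimating the smallest error

We finally allow an arbitrary joint law of $(X,Y)$. Blum and Hu [4] estimate $\mathrm{opt}_k$ using few label queries, but with a number of unlabeled examples proportional to $k$.

**Proposition 3.4.** *For $0<\varepsilon\le1/2$ and $k\ge k_0(\varepsilon)$, the quantity $\mathrm{opt}_k$ can be estimated with expected error $O(\varepsilon)$ from $O(\varepsilon^{-7}k/\log k)$ examples, for every distribution on $\mathbb R\times\{0,1\}$.*

*Proof.* Our estimator will use only the order of the points. In the analysis, we may therefore replace $X$ by its quantile, randomized by $U$, which is uniform on $[0,1]$. This does not change any $\mathrm{opt}_j$. Indeed, the error is affine in an endpoint that moves within the quantile range of an atom. Such an endpoint can be moved to the edge of the range, or merged with another endpoint, without increasing the error.

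*Reduction to a penalized problem.* We first show that the sequence $\mathrm{opt}_j$ is convex. Take nearly optimal unions $A$ and $B$ of exactly $j-1$ and $j+1$ intervals, with distinct endpoints in $(0,1)$. The number of endpoints of $B$ to the left of $x$, minus that of $A$, goes from $0$ to $4$ in steps of size one. At a point $x$ where it equals $2$, we have $x\in A$ exactly when $x\in B$. Exchanging the parts to the right of $x$ gives two unions of $j$ intervals with the same total error. This proves convexity.

Let $V(\lambda)=\inf_j(\mathrm{opt}_j+\lambda j)$. Then $V(\lambda)-\lambda k\le\mathrm{opt}_k$. By convexity, equality holds at $\lambda=\mathrm{opt}_k-\mathrm{opt}_{k+1}\in[0,1/k]$. Since $V$ is nondecreasing,
$$0\le\mathrm{opt}_k-\max_\lambda\big(V(\lambda)-\lambda k\big)\le\varepsilon,\tag{4}$$
where the maximum is over $\lambda=i\varepsilon/k$ with $1\le i\le\lceil1/\varepsilon\rceil$.

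*Reduction to patterns.* Fix one such $\lambda$. Put $N=k/\varepsilon^3$, $b=\lceil\varepsilon^{-4}\rceil$ and $\gamma=\lambda N$, so that $\varepsilon^{-2}\le\gamma\le2\varepsilon^{-3}$. For a binary string $y$, let
$$W(y)=\min_{h\in\{0,1\}^{|y|}}\Big(\#\{i:h_i\ne y_i\}+\gamma\cdot\#\{\text{runs of ones in }h\}\Big).$$

Condition on $S_N$ having $M$ points. The minima defining $W(y(S_N))$ and $V(\lambda)$ may both be restricted to unions of at most $j=\lceil(M+N)/\gamma\rceil$ intervals. This class has VC dimension $2j$, so the expected uniform deviation of its error counts from their means is at most $C\sqrt{jM}$ [6, Chapters 3 and 4]. Averaging over $M$ gives, for large $k$,
$$\big|\mathbb E\,W(y(S_N))/N-V(\lambda)\big|\le C\gamma^{-1/2}+N^{-1/2}=O(\varepsilon).$$

Let $\phi=W/b$ on strings of length at most $b$. We have $0\le W(y)\le|y|$. For concatenated strings,
$$W(yy')\le W(y)+W(y')\le W(yy')+\gamma.$$
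The windows whose starting points lie in one residue class modulo $b$ partition $y$, apart from a prefix shorter than $b$. Averaging over the $b$ classes, with $y=y(S)$, gives
$$|\Phi(S)-W(y)|\le b+\gamma\,(|y|/b+1).$$
Since $\gamma/b\le2\varepsilon$, we conclude that $|\mathbb E\,\Phi(S_N)/N-V(\lambda)|=O(\varepsilon)$ for large $k$.

*Estimation.* Take $n=\lceil C_1Nb/\log k\rceil$ and $\sigma=k^{-1/4}$. For $k\ge k_0(\varepsilon)$, Proposition 3.2 applies. It estimates $\mathbb E\,\Phi(S_N)/N$ with expected error at most $C\,36^be^{-C_1b/168}$, which is at most $\varepsilon^2$ when $C_1$ is a large constant. Use the same examples for each of the $\lceil1/\varepsilon\rceil$ values of $\lambda$. The largest of the errors then has expectation $O(\varepsilon)$. Substituting the estimates for $V(\lambda)$ in (4) completes the proof. ∎

## 4 Conclusion

Logarithmic data amplification does not require additivity. For averages of $m$-local statistics with overlap $\rho\ge n^{-1/2}$, the best amplification factor is of order $\log(1/\rho)/m$ whenever this ratio is large. It is attained by a linear combination of evaluations on inflated subsamples. The scheme predicts nearest neighbor learning curves up to the optimal horizon, and it determines the sample complexity of testing unions of intervals at constant accuracy.

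Some questions remain. We have not optimized the constants, and we do not know the optimal dependence on $\varepsilon$ in Propositions 3.3 and 3.4. For $r$ arbitrarily overlapping counting queries our bound uses $m=2^r$, and it would be interesting to know whether a polynomial dependence on $r$ is possible for the same scheme.
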